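\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{float}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\Paren}[1]{\left(#1\right)}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Place}{\textsc{Place}}
\newcommand{\IR}{\textsc{Insertion-Ranking}}
\newcommand{\Above}{\textsf{above}}
\newcommand{\Below}{\textsf{below}}
\newcommand{\Tie}{\textsf{tie}}

\begin{document}
\title{A Short Proof for Ranking under Noisy Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that, under strong stochastic transitivity and the
stochastic triangle inequality, $n$ elements can be $\epsilon$-ranked with
probability $\ge 1-\delta$ using
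$\cO\Paren{\frac{n}{\epsilon^2}\log\frac n\delta}$ comparisons. For
$\delta=\frac1n$ this is the main theorem of Falahatgar, Orlitsky, Pichapati
and Suresh (2017) in its later, optimal form, without the $(\log\log n)^3$
factor. The algorithm is an insertion sort whose comparisons may report a tie.
An insertion that meets few ties finds the exact position of the new element,
and one that meets many finds a nearby element by taking their median. The only
outside result used is Hoeffding's inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}
Binary insertion is among the simplest ways to sort with $\cO(n\log n)$
comparisons. It still works when outcomes are random, as they are in games or
preference surveys, provided that the better element of every pair wins by a
fixed margin~\cite{FRPU94}. Without a margin, some pairs are too evenly matched
to be ordered at reasonable cost. One then asks for an approximate ranking, and
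the difficulty is to keep small ordering errors from adding up.

Falahatgar, Orlitsky, Pichapati and Suresh~\cite{FOPS17} overcame this
difficulty for a broad class of models. Their main result (Theorem~12 of the
arXiv version) assumes a subroutine \textsc{Rank-$x$} that $\epsilon$-ranks with
$\cO\Paren{\frac{n(\log n)^x}{\epsilon^2}\log\frac n\delta}$ comparisons, and
obtains an $\epsilon$-ranking with probability $\ge1-\frac1n$ from
\begin{equation}
\label{eq:old}
\cO\Paren{\frac{n\log n\,(\log\log n)^x}{\epsilon^2}}
\end{equation}
comparisons. They also construct such a subroutine with $x=3$. We prove this
guarantee with a different and much simpler algorithm, which needs neither the
subroutine nor the $\log\log n$ factors.

\subsection{Notation}
The model is that of~\cite{FOPS17}. A set $S$ of $n$ elements has an unknown
total order $\prec$. A comparison of $u$ and $v$ is won by $u$ with unknown
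probability $p(u,v)=1-p(v,u)$, independently of all other comparisons, and
$p(u,v)\ge\frac12$ whenever $u\succ v$. Write
\[
\tilde p(u,v)=p(u,v)-\tfrac12,\qquad d(u,v)=|\tilde p(u,v)|,\qquad d(u,u)=0.
\]
Thus $d$ is symmetric. For all $u\preceq v\preceq z$ we assume \emph{strong
stochastic transitivity},
\begin{equation}
\label{eq:sst}
\max\big(d(u,v),d(v,z)\big)\le d(u,z),\tag{SST}
\end{equation}
and the \emph{stochastic triangle inequality},
\begin{equation}
\label{eq:sti}
d(u,z)\le d(u,v)+d(v,z).\tag{STI}
\end{equation}
A listing of $S$ is an \emph{$\epsilon$-ranking} if
$p(v,u)\ge\frac12-\epsilon$ whenever $v$ is listed after $u$. We call $u$ and
$v$ \emph{close} if $d(u,v)\le\epsilon/2$. Throughout,
$0<\epsilon\le\frac12$, $0<\delta<1$, and
\[
m=\left\lceil\frac{48}{\epsilon^2}\right\rceil,\qquad
L=\left\lceil\log_2\frac n\delta\right\rceil .
\]

\subsection{Paper outline}
Section~\ref{sec:related} reviews earlier work and the ideas taken from it, and
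Section~\ref{sec:results} says what is new. Section~\ref{sec:rank} gives the
algorithm and its guarantees, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Related work}
\label{sec:related}
The algorithm of~\cite{FOPS17} samples a set of \emph{anchors} and ranks them
approximately by a noisy merge sort. It assigns every other element to a
\emph{bin} by a backtracking walk on a search tree, followed by a second search
if the walk is inconclusive. It then separates out the elements that are near an
anchor and ranks the rest of each bin. The analysis takes more than a dozen
lemmas. We keep the idea of listing an element beside an anchor that it nearly
ties with. The separate result of~\cite{FOPS17} on maximum selection already has
a short proof, and we do not revisit it.

Building on that algorithm, Falahatgar, Jain, Orlitsky, Pichapati and
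Ravindrakumar~\cite{FJOPR18} removed the $\log\log n$ factors. The optimal order
$n\log n/\epsilon^2$ is therefore theirs. Under \eqref{eq:sst} alone, ranking
requires quadratically many comparisons~\cite{FHOPR17}.

Feige, Raghavan, Peleg and Upfal~\cite{FRPU94} treated noisy searching and
sorting with a fixed margin. For exact ranking with unknown margins, Ren, Liu
and Shroff~\cite{RLS19} gave an insertion routine that, with high probability,
either is right or declares itself unsure. In the different setting of
seriation, Cheshire and Issartel~\cite{CI25} keep a correctly ordered sublist by
discarding the items that fail a validation test. Our anchors are also a
correctly ordered sublist.

Our search uses the classical method of down-weighting the positions that
contradict an answer~\cite{Ber68,BZ74,LW94}. Querying at the weighted median and
tracking the odds against the true position go back to Burnashev and
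Zigangirov~\cite{BZ74}. Like Dereniowski, Tiegel, Uzna\'nski and
Wolleb-Graf~\cite{DTUW19}, we analyze a bounded number of wrong answers
deterministically and bound that number separately. Karp and
Kleinberg~\cite{KK07} and Gretta and Price~\cite{GP23} solved noisy binary search
with monotone probabilities and no margin, which is the problem nearest to our
Lemma~\ref{lem:place}. Taking a median or other quantile of the queried
positions as a candidate answer comes from their work. None of these results is
assumed in our proofs.

\section{New results}
\label{sec:results}
We show that at most $16nmL=\cO\Paren{\frac n{\epsilon^2}\log\frac n\delta}$
comparisons suffice for every $\delta$. The contribution is the proof, which
rests on two simplifications.
\begin{itemize}
\item \textbf{The anchors are sorted exactly.} An element becomes an anchor only
when its exact position among the current anchors has been found. Every other
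element is close to an anchor, so errors cannot accumulate. This removes the
auxiliary ranking algorithm, the random sampling, the bound on bin sizes and the
ranking within bins.
\item \textbf{Counting ties settles each insertion.} If ties are few, they waste
only a few rounds and the search is exact. If they are many, their median is a
close anchor. This removes the search tree, the backtracking, the second search
and the final high-confidence comparisons with the anchors.
\end{itemize}

\section{Ranking}
\label{sec:rank}

\subsection{Algorithm outline}
The algorithm keeps a list of anchors $a_1,\ldots,a_k$, initially empty. Each
anchor has a bin, which contains the anchor itself. The anchors define $k+1$
\emph{gaps}, numbered $0,\ldots,k$, where gap $j$ is the position just after the
first $j$ anchors. Elements are processed one at a time, and each either joins
an existing bin or becomes a new anchor in some gap. We call the bins
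\emph{valid} if
\begin{center}
$a_1\prec\cdots\prec a_k$, and every element of a bin is close to that bin's
anchor.
\end{center}
We will see that the bins stay valid with high probability, and that listing
valid bins in order gives an $\epsilon$-ranking.

\subsection{Algorithm}

\subsubsection{\Test}
All comparisons are made by the following three-way test.

\begin{algorithm}[H]
\caption{\Test}
\textbf{Input:} element $u$, anchor $a$.
\begin{enumerate}
\item Compare $u$ with $a$ a total of $m$ times. Let $\frac12+q$ be the fraction
won by $u$.
\end{enumerate}
\textbf{Output:} \Above\ if $q>\epsilon/4$, \Below\ if $q<-\epsilon/4$, and
\Tie\ otherwise.
\end{algorithm}

The answer \Above\ is \emph{correct} if $u\succ a$, the answer \Below\ is
correct if $u\prec a$, and the answer \Tie\ is correct if $u$ and $a$ are close.
Any other answer is \emph{wrong}.

\subsubsection{\Place}
\Place\ puts a weight on each gap and repeatedly tests the new element against
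the two ends of the weighted median gap. A strict answer halves the weights of
the gaps that it contradicts. A tie is recorded and changes no weight.

\begin{algorithm}[H]
\caption{\Place}
\textbf{Input:} new element $u$, anchors $a_1,\ldots,a_k$ and their bins.\\
\textbf{Initialize:} $w_0=\cdots=w_k=1$, empty multiset $T$.
\begin{enumerate}
\item \textbf{repeat} for $8L$ rounds:
\begin{enumerate}
\item Let $j$ be the least index with
$w_0+\cdots+w_j\ge\frac12(w_0+\cdots+w_k)$.
\item \textbf{for} $i\in\{j,j+1\}\cap\{1,\ldots,k\}$, run \Test$(u,a_i)$:
\begin{itemize}
\item \textbf{if} \Above, halve $w_0,\ldots,w_{i-1}$;
\item \textbf{if} \Below, halve $w_i,\ldots,w_k$;
\item \textbf{if} \Tie, add a copy of $i$ to $T$.
\end{itemize}
\end{enumerate}
\item \textbf{if} $|T|\ge2L$, put $u$ in the bin of $a_i$, where $i$ is the
median ($\lceil|T|/2\rceil$-th smallest) entry of $T$.
\item \textbf{else} insert $u$ as a new anchor, with bin $\{u\}$, in a gap of
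largest weight.
\end{enumerate}
\end{algorithm}

The first lemma is the only probabilistic step. It does not require the bins to
be valid.

\begin{Lemma}
\label{lem:errors}
The probability that a call to \Place\ receives $L$ or more wrong answers is at
most $\delta/n$.
\end{Lemma}

The second lemma is deterministic.

\begin{Lemma}
\label{lem:place}
If the bins are valid before a call to \Place, and the call receives fewer than
$L$ wrong answers, then the bins are valid after it.
\end{Lemma}

\subsubsection{\IR}
The main algorithm places each element once.

\begin{algorithm}[H]
\caption{\IR}
\textbf{Input:} set $S$, bias $\epsilon$, confidence $\delta$.\\
\textbf{Initialize:} empty list of anchors.
\begin{enumerate}
\item \textbf{for} $u\in S$, run \Place\ on $u$ and the current anchors.
\end{enumerate}
\textbf{Output:} the bins of $a_1,a_2,\ldots$ one after another, each in
arbitrary order.
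\end{algorithm}

\begin{Theorem}
\label{thm:main}
Under \eqref{eq:sst} and \eqref{eq:sti}, \IR\ always makes at most
\[
16\,n\left\lceil\frac{48}{\epsilon^2}\right\rceil
\left\lceil\log_2\frac n\delta\right\rceil
\]
comparisons, and its output is an $\epsilon$-ranking with probability
$\ge1-\delta$.
\end{Theorem}

Setting $\delta=\frac1n$ gives the following.

\begin{Corollary}
\label{cor:main}
Under \eqref{eq:sst} and \eqref{eq:sti},
$\cO\Paren{\frac{n\log n}{\epsilon^2}}$ comparisons suffice to find an
$\epsilon$-ranking with probability $\ge1-\frac1n$.
\end{Corollary}

This is within \eqref{eq:old} for every $x\ge0$. It therefore gives the
guarantee of~\cite[Theorem~12]{FOPS17}, and those of its two corollaries, which
take $x=3$ in general and $x=1$ for the Plackett-Luce model.

\section{Conclusion}
\label{sec:conclusion}
A single pass of insertion, with a test that may report a tie, attains the
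optimal order of comparisons for ranking. The two assumptions play separate
roles. Transitivity is all that is needed to build valid bins, and the triangle
inequality is used once, to bound the error of the final list. We chose the
constants to keep the arithmetic short and did not try to optimize them.

\appendix
\section{Proofs of Section~\ref{sec:rank}}
\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:errors}}
\begin{proof}
Hoeffding's inequality~\cite{Hoe63} states that the average of $m$ independent
$\{0,1\}$-valued variables differs from its mean by more than $t>0$ with
probability at most $2e^{-2mt^2}$.

If $|q-\tilde p(u,a)|\le\epsilon/4$, then \Test$(u,a)$ is correct, since \Above\
implies $\tilde p(u,a)>0$, \Below\ implies $\tilde p(u,a)<0$, and \Tie\ implies
$d(u,a)\le\epsilon/2$. Each test uses fresh comparisons. So, conditioned on
everything before it, it is wrong with probability at most
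$2e^{-m\epsilon^2/8}\le2e^{-6}$.

A call makes at most $16L$ tests. Number them $1,\ldots,16L$, counting a test
that is never made as correct. By successive conditioning, any fixed $L$ of them
are all wrong with probability at most $(2e^{-6})^L$. Hence the probability of
$L$ or more wrong answers is at most
\[
\binom{16L}{L}(2e^{-6})^L\le(16e)^L(2e^{-6})^L=(32e^{-5})^L
\le2^{-L}\le\frac\delta n.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:place}}
\begin{proof}
\textbf{Many ties: $|T|\ge2L$.} We show that $u$ is close to $a_i$, where $i$ is
the median of $T$. At least $L$ entries of $T$ are $\le i$, at least $L$ are
$\ge i$, and fewer than $L$ come from wrong answers. So there are indices
$s\le i\le t$ such that $a_s$ and $a_t$ are both close to $u$. The anchors are
sorted, so either $a_s\preceq a_i\prec u$ or $u\prec a_i\preceq a_t$. In both
cases \eqref{eq:sst} gives $d(u,a_i)\le\epsilon/2$.

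\medskip\noindent
\textbf{Few ties: $|T|<2L$.} Let $g$ be the true gap of $u$, so that
$a_i\prec u$ exactly when $i\le g$. We show that $g$ ends as the unique heaviest
gap. Consider
\[
\Phi=\frac{\sum_{h\ne g}w_h}{w_g},
\]
which starts at $k<n\le2^L$. A correct answer never halves $w_g$, so it does not
increase $\Phi$. A wrong answer at most doubles $\Phi$.

Call a round \emph{clean} if it has no wrong answer and no tie. At least
$8L-L-2L=5L$ rounds are clean. Consider a clean round with median gap $j$. By
the choice of $j$, each of the blocks $w_0,\ldots,w_j$ and $w_j,\ldots,w_k$
holds at least half of the total weight at the start of the round.
\begin{itemize}
\item If $j<g$, the test against $a_{j+1}$ answers \Above\ and halves
$w_0,\ldots,w_j$.
\item If $j>g$, the test against $a_j$ answers \Below\ and halves
$w_j,\ldots,w_k$.
\item If $j=g$, the tests together halve every weight except $w_g$.
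\end{itemize}
In each case $w_g$ is unchanged, and terms making up at least half of the
numerator of $\Phi$ are halved. So a clean round multiplies $\Phi$ by at most
$\frac34$, and after the last round
\[
\Phi\le2^L\cdot2^L\cdot\Paren{\frac34}^{5L}=\Paren{\frac{243}{256}}^L<1.
\]
Thus $w_g$ exceeds all other weights combined. Hence $u$ is inserted in gap $g$,
and the anchors remain sorted.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
There are $n$ calls to \Place, each with at most $16L$ tests of $m$ comparisons.
This gives the stated count.

By Lemma~\ref{lem:errors} and a union bound, with probability $\ge1-\delta$
every call receives fewer than $L$ wrong answers. Assume this event. The empty
list of bins is valid, so by Lemma~\ref{lem:place} and induction the final bins
are valid.

Let $v$ be listed after $u$, and let $a$ and $b$ be the anchors of the bins of
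$u$ and $v$ respectively. Then $a\preceq b$, $d(a,u)\le\epsilon/2$ and
$d(v,b)\le\epsilon/2$. If $v\succ u$, then $p(v,u)\ge\frac12$. If $v\prec u$,
then $p(v,u)=\frac12-d(v,u)$, and we bound $d(v,u)$ as follows.
\begin{itemize}
\item If $a\preceq v$, then \eqref{eq:sst} gives
$d(v,u)\le d(a,u)\le\epsilon/2$.
\item If $u\preceq b$, then \eqref{eq:sst} gives
$d(v,u)\le d(v,b)\le\epsilon/2$.
\item Otherwise $v\prec a\preceq b\prec u$, and \eqref{eq:sti} followed by
\eqref{eq:sst} gives
\[
d(v,u)\le d(v,a)+d(a,u)\le d(v,b)+d(a,u)\le\epsilon.
\]
\end{itemize}
In every case $p(v,u)\ge\frac12-\epsilon$, so the output is an
$\epsilon$-ranking.
\end{proof}

\end{document}
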